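# A TIGHT TRADE-OFF BETWEEN SPEED AND WRONGLY REMOVED NODES FOR FILTER-AND-AVERAGE SGD IN THE PRESENCE OF BYZANTINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a smooth nonconvex function $f$ by $w$ nodes that draw stochastic gradients with bounded noise from a common distribution. A fraction $\alpha<1/2$ of the nodes are Byzantines, who see the vectors of the others. The fusion center removes suspects permanently and averages the rest. Known methods of this kind spare all normal nodes with high probability and use $\tilde O\big(\frac1{w\epsilon^2}+\frac{\alpha^2}{\epsilon^2}\big)$ iterations to reach $\|\nabla f(x)\|^2\le\epsilon$. We show that if up to $k$ normal nodes may be removed, then for small $\epsilon$ the best dimension-independent iteration count is
$$\Theta\Big(\frac1{w\epsilon^2}+\frac{\alpha^2}{(k+1)\epsilon^2}\Big).$$
The lower bound allows any filter, and any update rule that uses the averages, the center's own stochastic gradients, and $o(d)$ further bits per round in dimension $d$. In this class, the known rate is therefore optimal up to logarithms when $k=0$, and linear speedup requires $k+1=\Omega(\alpha^2w)$. If the Byzantines see the normal vectors but not who sent them, our algorithm attains linear speedup and, with high probability, removes no normal node.

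***Index Terms*—** Byzantines, Stochastic Gradient Descent, Lower bounds, False alarms, Nonconvex optimization

## 1. INTRODUCTION

Distributed stochastic gradient descent (SGD) gains its speed from averaging. With $w$ reliable nodes, the variance of the update falls by a factor of $w$, and so does the leading term of the iteration count. This gain is called linear speedup. It is threatened by *Byzantine* nodes, which may send any vector to the fusion center (FC).

Bulusu, Khanduri, Sharma and Varshney [1] treat this threat as a detection problem. Their FC keeps a running score for each node, permanently removes nodes whose behavior is abnormal, and averages over the survivors. The thresholds are set so that a normal node is unlikely ever to be removed. For nonconvex objectives, they state the dimension-independent bound $\tilde O\big(\frac1{w\epsilon^2}+\frac{\alpha^2}{\epsilon^2}\big)$. Under this bound, adding nodes stops helping once $w$ exceeds $1/\alpha^2$.

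A detector can be run at different false-alarm levels. In this paper, we determine how the convergence rate of such methods depends on the number of false alarms allowed. The term $\alpha^2/\epsilon^2$ turns out to be the cost of allowing none.

**Related Work:** Filtering by running statistics goes back to [2], which treats convex objectives. In that setting, a factor $\alpha^2$ is unavoidable for every algorithm [2, 4]. The argument concerns a single mean estimation problem, and for our stationarity criterion it gives only $\alpha^2/\epsilon$. In [3], the nonconvex rate of [1] is obtained without a stochastic gradient at the FC, again sparing all normal nodes. Momentum with robust aggregation gives $\alpha$ in place of $\alpha^2$ under bounded variance [5]. The nonconvex lower bound of [6] is for a worst-case aggregator from a given class, so it does not restrict a filter that the designer chooses.

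In [7], false discovery rate control is combined with decentralized SGD, for Byzantines that sample from fixed distributions different from the normal one. The filters of robust statistics deliberately discard some good points along with the bad ones [8]. Their online version has a total error that grows only logarithmically with the number of rounds [9], which suggests that sacrificing normal nodes can help. We know of no earlier result that determines how many must be sacrificed for a given rate.

Our attack is a multi-target version of the mimic attack, introduced in [10] for heterogeneous data. Our hard function uses the chain structure and soft projection of [11], and a smooth progress indicator as in [12]. The noise in [12] has bounded variance. For almost surely bounded noise, we recall that a single-node lower bound was announced in [13]. We claim no novelty for the Byzantine-free case, and our proofs do not rely on [13].

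**Contributions:** For the model of Section 2, which has bounded noise, $\alpha<1/2$ and dimension-independent iteration counts, we prove the following.

- A filter-and-average method that removes at most $k$ normal nodes needs $\Omega\big(\frac1{w\epsilon^2}+\frac{\alpha^2}{(k+1)\epsilon^2}\big)$ iterations. This class contains the algorithms of [1, 2, 3].
- We give an algorithm that matches this bound for every $k$, up to an absolute constant when $\epsilon$ is small. For $k\approx\alpha^2w$, it improves the leading term of [1, 3] by a factor of order $1+\alpha^2w$.
- If the Byzantines do not learn which normal node sent which vector, then with high probability the same algorithm removes no normal node.
- The lower bound extends, with a loss of $\log^2w$, to filters that use reversible weights of limited precision.

### 1.1. Outline and Notations

Section 2 defines the model. Section 3 describes the algorithm, and Section 4 analyzes it. The lower bounds are proved in Section 5, and Section 6 concludes.

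**Notation:** We write $[w]=\{1,\dots,w\}$ and use $\|\cdot\|$ for the Euclidean norm. The symbols $c$ and $C$ denote a sufficiently small and a sufficiently large positive absolute constant. The notation $\tilde O$ hides logarithmic factors.

## 2. SYSTEM MODEL

The network consists of an FC and $w\ge2$ nodes. A fixed, unknown set $g$ of nodes is normal. The others are Byzantines. There are at most $b=\alpha w$ of them, where $b$ is an integer and $0\le\alpha<1/2$.

**Problem Formulation:** The objective is $f(x)=\mathbb E_{s\sim\mathfrak D}[f_s(x)]$ on $\mathbb R^d$. For known $L,\Delta,v>0$, we assume that $\nabla f$ is $L$-Lipschitz, that $f(0)-\inf f\le\Delta$, and that
$$\mathbb E[\nabla f_s(x)]=\nabla f(x),\qquad\|\nabla f_s(x)-\nabla f(x)\|\le v.\tag{1}$$
A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|^2\le\epsilon$.

In iteration $t\in[T]$, the FC broadcasts $x_t$, and each normal node returns $\nabla f_s(x_t)$ for a fresh independent sample $s$. As in [1], the FC may also compute one such gradient itself.

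The Byzantines collude. They know the instance, the set $g$, the broadcast points and the removals made so far. They see all normal vectors up to and including the current iteration, as in [3]. We call an attack *anonymous* if it uses the normal vectors of each iteration only as an unordered multiset. The attacks of [14, 15], which use means and standard deviations, are anonymous.

**Filter-and-Average Methods:** The FC consists of an *optimizer* and a *filter*. Both may be randomized and have unlimited memory and computing power. Initially $S=[w]$. The iterations are grouped into rounds, each of which runs as follows.

1. The optimizer chooses a point and a batch size $n\ge1$. The point is broadcast for $n$ iterations. Let $Y_i$ be the mean of the $n$ vectors sent by node $i$.
2. The filter sees the entire history, including the vectors of removed nodes. It may permanently remove any nodes from $S$.
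3. The optimizer receives $S$, the FC's own gradients, an arbitrary report of $o(d)$ bits from the filter, and
$$G=\frac1{|S|}\sum_{i\in S}Y_i\qquad(G=0\text{ if }S=\emptyset).\tag{2}$$

After at most $T$ iterations, the optimizer outputs a point. A method is defined for every dimension $d$, with the same $T$, and $o(d)$ refers to $d\to\infty$ with all other parameters fixed. Momentum, adaptive step sizes and rollbacks are all allowed.

For an integer $k\ge0$, let $T_k$ be the least $T$ for which some such method has the following property. In every dimension, for every instance and attack, with probability at least $3/4$ it outputs an $\epsilon$-stationary point and removes at most $k$ normal nodes. We write
$$\kappa=\frac1w+\frac{\alpha^2}{k+1}.\tag{3}$$

## 3. NONCONVEX BYZANTINE SGD WITH A FALSE-ALARM BUDGET

Replacing $k$ by $\min\{k,\lfloor\alpha^2w\rfloor\}$ at most doubles $\kappa$. In Sections 3 and 4 we therefore assume $k\le\alpha^2w$, so that $k\le b/2$.

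Fix $T$ and a failure probability $\delta\in(0,1)$. Set
$$\theta=\frac{\sqrt\epsilon}{12},\qquad\Lambda=\log\frac{8w^2T}\delta,\qquad\beta=\alpha+\frac1{\sqrt w}.$$
Each round has a *level* $h\ge0$, with batch size and radius
$$n_h=2^h\Big\lceil\frac{10^6\kappa v^2}{\theta^2}\Big\rceil,\qquad R_h=v\sqrt{2\Lambda/n_h}.$$
The top level $H$ is the least positive integer with $\beta R_H\le\theta/3$. Define
$$\omega_h=\min\{2^{h/2},H\},\qquad\theta_0=2\theta,\qquad\theta_h=\theta_{h-1}+\theta/\omega_h.$$
Since $\sum_{h=1}^H1/\omega_h\le1+\sum_{h\ge1}2^{-h/2}<4$, we have $\theta_H\le6\theta$. Finally, let
$$B=\frac{n_0L\Delta}{2\theta},\qquad\mathfrak T=\frac{3vT}{\sqrt{(k+1)n_0}}+17H\Lambda v\sqrt T.\tag{4}$$

---

**Algorithm 1** Nonconvex Byzantine SGD with a false-alarm budget

**Initialize** $x=0$, $S=[w]$, $h=0$, and $A_i=0$ for all $i\in[w]$.

**While** at least $n_h$ of the $T$ iterations remain:

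1. Broadcast $x$ for $n_h$ iterations and form the means $Y_i$, $i\in[w]$.
2. Remove from $S$ every $i$ with $|\{j\in[w]:\|Y_i-Y_j\|\le2R_h\}|\le w/2$.
3. Compute $G$ by (2).
4. **If** $\|G\|\le\theta_h$:
   - if $h=H$, **return** $x$;
   - otherwise, store $Y_i'\leftarrow Y_i$ for all $i$ and set $h\leftarrow h+1$.
5. **Else** take a *step*:
   - set $z=G/\|G\|$ and $x\leftarrow x-(2\theta/L)z$;
   - update all scores $A_i$ by (5);
   - remove from $S$ every $i$ with $A_i>B+\mathfrak T$, and set $h\leftarrow0$.

**Return** $x$.

---

**Iterate Update Rule:** When the average is large, the FC takes a normalized step. When it is small, the FC repeats the query with a doubled batch and a slightly larger threshold. It stops when the average is still small at the top level.

**Byzantine Filtering Rule:** Line 2 is a version of the distance test of [1, 2]. It must precede the update. In the order printed in [1], where the update comes first, one large Byzantine vector can move the iterate arbitrarily far.

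The score update is
$$A_i\leftarrow A_i+n_0\big(\langle Y_i,z\rangle-\theta\big)+\omega_hn_h\langle Y_i-Y_i',z\rangle,\tag{5}$$
where the last term is omitted when $h=0$. The first added term, a relative of the inner-product scores of [1, 2], records the decrease of $f$ that node $i$ predicts. Predictions that greatly exceed $\Delta$ in total cannot be true. The second term compares two answers of the same node at the same point. It penalizes nodes that hide the gradient at one level and reveal it at the next.

The direction $z$ depends on the current vectors, so the Byzantines can align it with the noise of chosen normal nodes and frame them. The threshold (4) ensures that at most $k$ nodes can be framed. Algorithm 1 is a filter-and-average method that uses neither reports nor the FC's own gradients.

We need two standard inequalities. The first is due to Pinelis [16]. The second is the bounded differences inequality [17], combined with $\mathbb E[U]\le v\sqrt N$.

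**Lemma 3.1.** *Let $U$ be the norm of a sum of at most $N$ independent, centered random vectors, each of norm at most $v$. For all $y,\lambda>0$,*
$$\mathbb P\big[U>v\sqrt{2Ny}\big]\le2e^{-y},\qquad\mathbb E\big[e^{\lambda(U-v\sqrt N)}\big]\le e^{\lambda^2v^2N/2}.$$

## 4. CONVERGENCE GUARANTEES

**Theorem 4.1.** *In the model of Section 2, let $\epsilon\le L\Delta$ and*
$$T\ge C\Big(\frac{L\Delta}\epsilon+\frac{\kappa L\Delta v^2}{\epsilon^2}+\frac{\beta^2v^2\Lambda^4}\epsilon\Big).\tag{6}$$
*(a) For every attack, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-stationary point and removes at most $k$ normal nodes.*

*(b) For every anonymous attack, with probability at least $1-\delta$, it returns an $\epsilon$-stationary point and removes no normal node.*

*Proof.* By the choice of $H$, we have $n_H\le\max\{2n_0,36\beta^2v^2\Lambda/\theta^2\}$. Thus (6) gives $n_H\le T/4$, and $H\le\log_2T\le2\Lambda$. Put $\mathfrak T_0=\mathfrak T-12H\Lambda v\sqrt T$.

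*Step 1: the scores of normal nodes.* Let $h(r)$ be the level of round $r$. For $i\in g$, let $\Xi_{i,r}=n_{h(r)}(Y_i-\nabla f(x))$ be the total noise of node $i$ in that round. A step in round $r$ at level $h\ge1$ adds
$$n_0\big(\langle\nabla f(x),z\rangle-\theta\big)+\big\langle(2^{-h}+\omega_h)\Xi_{i,r}-2\omega_h\Xi_{i,r-1},\,z\big\rangle$$
to $A_i$. At level $0$, the second term is $\langle\Xi_{i,r},z\rangle$ instead.

By smoothness, the step decreases $f$ by at least $(2\theta/L)(\langle\nabla f(x),z\rangle-\theta)$. Hence every partial sum of the first terms is at most $B$. Each round enters at most one score update, and $2\omega_h\le3\omega_{h-1}$. So, after a step in round $r$,
$$A_i=B_r+\sum_{r'\le r}\langle\Xi_{i,r'},V_{r'}\rangle,\qquad B_r\le B,\qquad\|V_{r'}\|\le3\omega_{h(r')},\tag{7}$$
where $B_r$ and $V_{r'}$ are the same for all $i\in g$. We set $V_{r'}=0$ for rounds that enter no update.

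*Step 2: a good event.* For $I\subseteq g$ and deadlines $r_i\in[T]$, $i\in I$, define
$$\Phi(I,(r_i))=\sum_r3\omega_{h(r)}\Big\|\sum_{i\in I:\,r_i\ge r}\Xi_{i,r}\Big\|.$$
Write $\Phi(I)$ when all deadlines equal $T$.

Fix the deadlines and a set $I$ with $|I|\le m$. The level and the point of a round are determined before its samples are drawn, so the second bound of Lemma 3.1 applies conditionally in each round. Moreover, $\omega_h\sqrt{n_h}\le n_h/\sqrt{n_0}$, $\omega_h\le H$, and the batch sizes sum to at most $T$. The exponential supermartingale and Markov's inequality give
$$\mathbb P\Big[\Phi(I,(r_i))>3vT\sqrt{m/n_0}+3Hv\sqrt{2mTy}\Big]\le e^{-y}.\tag{8}$$

Let $\mathcal E$ be the event that the following three statements hold.

- (E1) In every round $r$, with $h=h(r)$, we have $\|\Xi_{i,r}\|\le n_hR_h$ for all $i\in g$, and $\|\sum_{i\in g}\Xi_{i,r}\|\le\sqrt w\,n_hR_h$.
- (E2) $\Phi(g)\le3vT\sqrt{w/n_0}+5H\Lambda v\sqrt{wT}$.
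- (E3) $\Phi(I,(r_i))\le(k+1)\mathfrak T_0$ for all $I\subseteq g$ with $|I|\le k+1$ and all deadlines.

By Lemma 3.1, (E1) fails with probability at most $2(w+1)Te^{-\Lambda}$. By (8), (E2) fails with probability at most $e^{-\Lambda}$. For (E3), apply (8) with $m=k+1$ and $y=(k+1)\Lambda$ to each of at most $(2wT)^{k+1}$ choices. The failure probability is at most $(2wTe^{-\Lambda})^{k+1}$. Altogether, $\mathbb P[\mathcal E]\ge1-\delta/2$. Steps 3–5 assume $\mathcal E$.

*Step 3: few normal nodes are removed.* By (E1) and $|g|>w/2$, every normal node passes the distance test. Any node that passes is within $2R_h$ of a normal node, and therefore satisfies
$$\|Y_i-\nabla f(x)\|\le3R_h.\tag{9}$$

Suppose that $k+1$ normal nodes have a score above $B+\mathfrak T_0$ at some time, node $i$ first doing so in round $r_i$. Summing (7) over these nodes gives $\Phi(I,(r_i))>(k+1)\mathfrak T_0$, contrary to (E3). So at most $k$ normal nodes ever exceed $B+\mathfrak T_0$. In particular, at most $k$ are removed, and $|S|\ge w-b-k\ge w/4$ throughout.

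*Step 4: a point returned in line 4 is $\epsilon$-stationary.* At level $H$, (E1) and (9) give
$$\|G-\nabla f(x)\|\le\frac4w\big(\sqrt w+k+3b\big)R_H\le14\beta R_H\le6\theta.$$
Since $\|G\|\le\theta_H\le6\theta$, we get $\|\nabla f(x)\|\le12\theta=\sqrt\epsilon$.

*Step 5: the algorithm returns in line 4.* Suppose that it runs out of iterations instead. The rounds leading to a step at level $h$ use fewer than $2n_h$ iterations. The rounds after the last step, together with the round that did not fit, have total length less than $2n_H\le T/2$. Hence
$$\sum_{\text{steps}}n_h\ge T/4.\tag{10}$$

Consider a round with a step at level $h$. Let $m$ be the number of nodes removed in it, and let $S^+$ be the set remaining at its end. The vectors $Y_i-G$ sum to zero over the averaged set, and each has norm at most $6R_h$ by (9). Thus
$$\Big\|\sum_{i\in S^+}(Y_i-G)\Big\|\le6mR_h.$$
If $h\ge1$ and $G'$ is the average of the previous round, then likewise $\|\sum_{i\in S^+}(Y_i'-G')\|\le6\sqrt2\,mR_h$. Also, $\langle G,z\rangle>\theta_h\ge2\theta$ and $\langle G-G',z\rangle\ge\theta/\omega_h$. So the increments (5), summed over $S^+$, are at least
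$$|S^+|\theta n_h-21mHn_hR_h\ \ge\ \frac w4\theta n_h-2m\mathfrak T.$$

Let $\hat A_i$ be the score of node $i$ after the last round that it survived, or $0$ if there is none. Summing over the steps and using (10),
$$\sum_i\hat A_i\ge\frac{w\theta T}{16}-2(b+k)\mathfrak T.\tag{11}$$

We now bound the same sum from above. Let $I$ be the set of removed normal nodes. Each of the at most $b+k$ nodes outside $g\setminus I$ has $\hat A_i\le B+\mathfrak T$. By (7) and the triangle inequality, the nodes of $g\setminus I$ contribute at most $|g\setminus I|B+\Phi(g)+\Phi(I)$. By (E3), $\Phi(I)\le2k\mathfrak T$, since $I$ is empty when $k=0$. Therefore
$$\sum_i\hat A_i\le wB+(b+3k)\mathfrak T+\Phi(g).\tag{12}$$

Combining (11), (12), (E2) and $k\le b/2$ gives
$$\frac{\theta T}{16}\le B+6\alpha\mathfrak T+\frac{\Phi(g)}w\le B+21vT\sqrt{\kappa/n_0}+102\beta H\Lambda v\sqrt T.$$
The middle term on the right is at most $\theta T/32$. Hence
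$$T\le\max\big\{32n_0L\Delta/\theta^2,\ (6528\,\beta H\Lambda v/\theta)^2\big\},$$
which contradicts (6). This proves (a).

*Step 6: anonymous attacks.* Consider an auxiliary run in which normal nodes are exempt from removal. Steps 1–3 apply to this run as well.

Index the samples by node, round and position in the round. Fix $i,j\in g$, and exchange their samples in any fixed set of rounds. This preserves the joint law of the samples. By induction over the iterations, it changes none of the Byzantine vectors, sets $S$, averages, levels or points. Indeed, the attack, the distance tests of the Byzantines and the averages all treat the normal nodes symmetrically, and the score of a Byzantine depends only on its own vectors, the levels and the directions $z$.

The exchange therefore only flips the signs of $X_r=\langle\Xi_{i,r}-\Xi_{j,r},V_r\rangle$ in the chosen rounds. It follows that, given $(|X_r|)_r$, the signs of the nonzero $X_r$ are independent and uniform. By Hoeffding's maximal inequality, with probability at least $1-2e^{-\Lambda}$, all partial sums of the $X_r$ have absolute value at most $(2\Lambda\sum_rX_r^2)^{1/2}$. On (E1), $\sum_rX_r^2\le72H^2\Lambda v^2T$.

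By (7) and a union bound over pairs, with probability at least $1-\delta$ the auxiliary run satisfies $\mathcal E$ and
$$|A_i-A_j|\le12H\Lambda v\sqrt T\quad\text{for all }i,j\in g\text{ at all times.}$$
Since $|g|>k$, Step 3 provides a normal node whose score never exceeds $B+\mathfrak T_0$. Thus no normal score ever exceeds $B+\mathfrak T$. The exemption is never used, so the real run coincides with the auxiliary one. Steps 4 and 5 now give (b). □

## 5. LOWER BOUNDS

**Theorem 5.1.** *For filter-and-average methods, every integer $k\ge0$ and every $\epsilon\le cL\Delta$,*
$$T_k\ge c\Big(\frac{L\Delta}\epsilon+\Big(\frac1w+\frac{\alpha^2}{k+1}\Big)\frac{L\Delta v^2}{\epsilon^2}+\frac{\alpha^2v^2}\epsilon\Big).\tag{13}$$
*This remains true under the additional assumption $\|\nabla f_s\|\le M$ of [1], for any $M\ge v+\sqrt{L\Delta}$.*

In the attack, groups of Byzantines copy normal nodes. The filter sees the groups but cannot tell which member of a group is normal. If it keeps the groups, the average is noisy, and if it removes them, it removes normal nodes. To turn this into (13), we need a function on which no optimizer can overcome a noisy average, even with help from the filter.

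**Hard Function:** Write $x=(x^1,\dots,x^K)$ with $x^j\in\mathbb R^D$, and let $u_1,\dots,u_K\in\mathbb R^D$ be unit vectors. Define
$$\rho_j=\frac{x^j}{\sqrt{1+\|x^j\|^2}},\qquad y_j=\langle u_j,\rho_j\rangle,\qquad y_0=1.$$
Let $\psi(y)$ equal $0$ for $y\le\frac14$, equal $\sin^2(2\pi(y-\frac14))$ on $[\frac14,\frac12]$, and equal $1$ for $y\ge\frac12$. Then $\psi'$ is Lipschitz, $0\le\psi'\le2\pi$, and $(\psi')^2\le16\pi^2\psi$.

For $j\in[K+1]$, put $\chi_j=\prod_{i=j}^K(1-\psi(y_i))$ and $p_j=\psi(y_{j-1})\chi_j$. The $p_j$ are nonnegative, and their sum telescopes to $1$. For $\zeta=(\zeta_1,\dots,\zeta_K)$ with $\zeta_j\in\mathbb R^D$, set
$$F(x)=\sum_{j=1}^K\Big[\tfrac12\sqrt{1+\|x^j\|^2}-\psi(y_{j-1})(1+y_j)\Big],\qquad F_\zeta(x)=F(x)-\sum_{j=1}^Kp_j\langle\zeta_j,\rho_j\rangle.$$

**Lemma 5.2.** *There is an absolute constant $\ell\ge225$ for which the following hold.*

*(i) $\nabla F$ is $\ell$-Lipschitz, $\|\nabla F\|\le15\sqrt K$, and $F(0)-\inf F\le2K$.*

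*(ii) If $y_K<1/2$, then $\|\nabla F(x)\|\ge1/8$.*

*(iii) If $\|\zeta_j\|\le\nu$ for all $j$, then $\|\nabla F_\zeta-\nabla F\|\le27\nu$.*

*(iv) For each $j$ there is a map $\Gamma_j$, affine in its last two arguments jointly, such that $\nabla F_\zeta(x)=\Gamma_j(x,u_{<j};\zeta_{<j},u_j+\zeta_j)$ whenever $y_i<1/4$ for all $i\ge j$.*

*Proof.* (i) Let $q_j=1/(1+\|x^j\|^2)=1-\|\rho_j\|^2$ and $y_{K+1}=-1$. Block $j$ of $\nabla F$ is
$$\tfrac12\rho_j-a_j(u_j-y_j\rho_j),\qquad a_j=\sqrt{q_j}\,\big[\psi(y_{j-1})+\psi'(y_j)(1+y_{j+1})\big].\tag{14}$$
Its norm is at most $\frac32+4\pi<15$. It is a sum of products of bounded Lipschitz functions of $x^{j-1},x^j,x^{j+1}$, with absolute bounds and Lipschitz constants. This gives $\ell$. Also, $F(0)\le K/2$ and $F\ge K/2-2K$.

(ii) Take the first $j$ with $y_j<1/2$, and drop the index. Then $a\ge\sqrt q$ and $1-y^2\ge q$. The inner products of (14) with $u$ and $\rho$ are
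$$I_u=\frac y2-a(1-y^2),\qquad I_\rho=\frac{1-q}2-aqy.$$
There are four cases.

- If $y\le0$ and $q\le1/2$, then $I_\rho\ge1/4$.
- If $y\le0$ and $q>1/2$, then $I_u\le-q^{3/2}\le-1/4$.
- If $y>0$ and $a\ge1/2$, then $I_u\le1/4-3/8=-1/8$.
- If $y>0$ and $a<1/2$, then $q<1/4$ and $I_\rho\ge3/8-1/16$.

Since $\|u\|,\|\rho\|\le1$, the claim follows.

(iii) Regard the $p_j$ as polynomials in $\psi_i=\psi(y_i)$. The derivative $\partial p_j/\partial\psi_i$ equals $\chi_{i+1}$ for $j=i+1$, is nonpositive for $j\le i$, and vanishes otherwise. These derivatives sum to zero over $j$, so their absolute values sum to $2\chi_{i+1}$. Both $\rho_i$ and $y_i$ are $1$-Lipschitz in $x^i$. Hence block $i$ of $\nabla F_\zeta-\nabla F$ has norm at most
$$\nu\big(p_i+2\chi_{i+1}\psi'(y_i)\big)\le\nu\big(p_i+8\pi\sqrt{p_{i+1}}\big).$$
The full norm is therefore at most $(1+8\pi)\nu\le27\nu$.

(iv) Near such a point, $\psi(y_i)=0$ for all $i\ge j$. The only part of $F_\zeta$ that involves $u_{\ge j}$ or $\zeta_{\ge j}$ is then $-\psi(y_{j-1})\langle u_j+\zeta_j,\rho_j\rangle$. □

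We now scale and randomize the construction. Let
$$\gamma=9\sqrt\epsilon,\qquad K=\Big\lfloor\frac{L\Delta}{2\ell\gamma^2}\Big\rfloor\ge1,\qquad\nu=\frac v{27\gamma},\qquad f_\zeta(x)=\frac{\ell\gamma^2}LF_\zeta\Big(\frac{Lx}{\ell\gamma}\Big).$$
Draw the $u_j$ once, independently and uniformly from $\{\pm D^{-1/2}\}^D$. A sample $\zeta$ has independent blocks with law $\mathcal N(0,\frac{\nu^2}{4D}I)$, except that a block of norm greater than $\nu$ is replaced by zero. Thus $\mathbb E[\zeta]=0$.

By Lemma 5.2, this is an instance of Section 2 with $\|\nabla f_\zeta\|\le v+\sqrt{L\Delta}$. Every $\epsilon$-stationary point has $y_K\ge1/2$, where from now on the $y_j$ are evaluated at the rescaled point. Moreover,
$$K=\Theta(L\Delta/\epsilon),\qquad K\nu^2=\Theta(L\Delta v^2/\epsilon^2).\tag{15}$$

**Copy Attack:** Partition $[w]$ into clusters. In each cluster, independently, one uniformly chosen member is normal, and the other members repeat its vectors. The FC's view is independent of which members are normal.

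Suppose that the round containing iteration $t$ averages the nodes with weights $\lambda_{i,t}\in[0,1]$. In (2), $\lambda_{i,t}$ is the indicator of $i\in S$. Define the effective number of nodes as
$$N_t=\frac{\big(\sum_i\lambda_{i,t}\big)^2}{\sum_{\text{clusters }\mathcal C}\big(\sum_{i\in\mathcal C}\lambda_{i,t}\big)^2}\le w,$$
with $N_t=0$ if all weights vanish. By padding, we may assume that exactly $T$ iterations are used.

**Lemma 5.3.** *Fix a copy attack and a method whose weights and reports take $o(d)$ bits per round. With probability $1-o(1)$ as $D\to\infty$, if the output is $\epsilon$-stationary, then*
$$T\ge K\qquad\text{and}\qquad\sum_{t=1}^T(1+N_t)\ge K\nu^2/256.\tag{16}$$

*Proof.* The probability that any of the at most $(w+1)TK$ Gaussian blocks is truncated tends to zero. We may therefore use untruncated Gaussians. We also condition on the method's internal randomness.

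Let $x_{T+1}$ be the output. Put $t_0=1$. For $j\in[K]$, let $t_j$ be the first $t$ with $\max_{i\ge j}y_i(x_t)\ge1/4$, or $\infty$ if there is none. Then $t_0\le t_1\le\dots\le t_K$, and an $\epsilon$-stationary output forces $t_K\le T+1$.

Call the list of all batch sizes, weights and reports the *record*. Since $d=KD$, there are $e^{o(D)}$ possible records. Fix one, which fixes every $N_t$. Fix also $1\le j\le i\le K$ and $1\le t'\le t''\le T+1$ such that
$$N:=\sum_{t'\le t<t''}(1+N_t)\le\nu^2/256.$$
Let $E$ be the event that this record occurs, $t_{j-1}=t'$, $t_j=t''$, and $y_i(x_{t''})\ge1/4$.

On $E$, Lemma 5.2(iv) applies with index $j-1$ to the iterations before $t'$, and with index $j$ to those in $[t',t'')$. We can therefore replay the optimizer using the fixed record. This shows that, on $E$, the point $x_{t''}$ equals a fixed function $X$ of

- the vectors $u_{<j}$ and the blocks $\zeta_{<j}$ of all samples, and
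- the vectors $u_j+\bar\zeta_{j,t}$ and $u_j+\zeta^0_{j,t}$ for $t'\le t<t''$.

Here $\zeta^0_{j,t}$ is block $j$ of the FC's sample. The vector $\bar\zeta_{j,t}$ is the average of the nodes' $j$-th blocks with the weights of the fixed record, and is omitted if $N_t=0$. Define $X=0$ whenever the replay conflicts with the record.

We bound the probability that $y_i(X)\ge1/4$ without conditioning on $E$. Given all of $u_1,\dots,u_K$ and the first group, the vectors of the second group are independent Gaussians with mean $u_j$. Their covariances are $\frac{\nu^2}{4DN_t}I$ and $\frac{\nu^2}{4D}I$.

Let $\mathbb Q$ be the law obtained by changing these means to zero. Under $\mathbb Q$, the point $X$ is independent of $u_i$, so Hoeffding's inequality gives $\mathbb Q[y_i(X)\ge1/4]\le e^{-D/32}$. The Gaussian likelihood ratio satisfies
$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]=e^{4DN/\nu^2}\le e^{D/64}.$$
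By Cauchy–Schwarz, $\mathbb P[E]\le\mathbb P[y_i(X)\ge1/4]\le e^{-D/128}$.

A union bound over the $e^{o(D)}$ choices shows that, with probability $1-o(1)$, no such event occurs. If also $t_K\le T+1$, then each of the $K$ disjoint intervals $[t_{j-1},t_j)$ has $\sum_t(1+N_t)>\nu^2/256$. In particular, each is nonempty. This gives (16). □

*Proof of Theorem 5.1.* Consider a method with the property that defines $T_k$, using $T$ iterations. First let all clusters be singletons, so that there are no Byzantines. Lemma 5.3 gives $T\ge K$ and $(1+w)T\ge K\nu^2/256$. By (15), this yields the terms $L\Delta/\epsilon$ and $L\Delta v^2/(w\epsilon^2)$.

Next, put $m=32(k+1)$. If $m>b$, then $\alpha^2/(k+1)\le16/w$, and the term involving $k$ is already covered. Otherwise, form $m$ clusters of size $\sigma=\lfloor b/m\rfloor+1$, and leave the remaining nodes as singletons. We have $b<m\sigma\le2b<w$, and the attack uses $m(\sigma-1)\le b$ Byzantines.

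Let $Z$ be the number of members of these $m$ clusters that are eventually removed. Given the FC's view, the number of normal nodes among them is a sum of independent Bernoulli variables with total mean $\mu=Z/\sigma$. If $Z>m\sigma/2$, then $\mu>16(k+1)$. By Chebyshev's inequality, this number is then at most $k$ with conditional probability at most $\mu/(\mu-k)^2\le1/4$.

Hence, with probability at least $1/2$, the output is $\epsilon$-stationary and $Z\le m\sigma/2$. On this event, the $m$ clusters retain at least $b/2$ members in every round. By Cauchy–Schwarz,
$$N_t\le\frac{w^2}{(b/2)^2/m}=\frac{128(k+1)}{\alpha^2}\quad\text{for all }t.$$
Lemma 5.3 and (15) now give $T=\Omega\big(\alpha^2L\Delta v^2/((k+1)\epsilon^2)\big)$.

The last term of (13) follows from the standard mixture argument [18, 2, 4], which we include for completeness. We may assume $\alpha>0$ and $v\ge8\sqrt\epsilon$, since otherwise this term is $O(1)$. In dimension one, let
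$$f_s(x)=\Delta\sqrt{1+Lx^2/\Delta}+sx,\qquad s\in\{\pm v/2\},$$
where $\mathbb E[s]$ is either $2\sqrt\epsilon$ or $-2\sqrt\epsilon$. Both instances satisfy all the assumptions, and they share no $\epsilon$-stationary point.

By Pinsker's inequality, the laws $P_\pm$ of $T$ samples are within total variation distance $5\sqrt{T\epsilon}/v$. Suppose that $T\le\alpha^2v^2/(2500\epsilon)$. This distance is then at most $\eta=\alpha/10$, so there are laws $Q_\pm$ with
$$(1-\eta)P_++\eta Q_+=(1-\eta)P_-+\eta Q_-.$$
Make each node Byzantine independently with probability $\eta$, and let a Byzantine draw its sample sequence from $Q_\pm$. By Markov's inequality, there are at most $b$ Byzantines with probability at least $0.9$. So the method succeeds with probability at least $0.675$ in each case. However, the two views differ in law only through the FC's own samples, by at most $\eta<0.05$ in total variation. The two success probabilities therefore sum to at most $1.05$, a contradiction. □

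**Corollary.** *For $\epsilon\le cL\Delta$, the bound (13) is tight up to logarithmic factors. If $\epsilon$ is sufficiently small in terms of the other parameters, then*
$$T_k=\Theta\Big(\Big(\frac1w+\frac{\alpha^2}{k+1}\Big)\frac{L\Delta v^2}{\epsilon^2}\Big)$$
*with absolute constants. If only anonymous attacks are allowed, the corresponding complexity for small $\epsilon$ is $\Theta(L\Delta v^2/(w\epsilon^2))$, already for $k=0$.*

*Proof.* Apply Theorem 4.1(a) with $\delta=1/4$, and note that $\beta^2\le2(\alpha^2+1/w)$. As $\epsilon\to0$, the middle term of (6) dominates. For anonymous attacks, run Algorithm 1 with parameter $\lfloor\alpha^2w\rfloor$ and apply Theorem 4.1(b). The matching lower bound was proved with no Byzantines present. □

Finally, we show that reinstating nodes or reducing their weights helps little. A *weighted* method is defined as in Section 2, with one change. In each round, the filter chooses arbitrary weights $\lambda_i\in[0,1]$, described by $o(d)$ bits, and passes them to the optimizer with $G=\sum_i\lambda_iY_i/\sum_i\lambda_i$ (zero if all weights vanish). The number of discarded normal gradients, counted fractionally, is
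$$W=\sum_{t=1}^T\sum_{i\in g}(1-\lambda_{i,t}).$$

**Theorem 5.4.** *Let $\epsilon\le cL\Delta$. Suppose that, in every dimension and for every instance and attack, a weighted method with $T$ iterations outputs an $\epsilon$-stationary point with probability at least $3/4$ and has $\mathbb E[W]\le\bar W$. Then*
$$T+\bar W\ge\frac{c\,\alpha^2L\Delta v^2}{\epsilon^2\log^2w}.$$

*Proof.* Assume $b\ge1$, and put $J=\lfloor\log_2w\rfloor+1$ and $b'=b/J$. For every integer $h\ge0$ with $2^h\le b'$, form $2^h$ clusters of size $\sigma_h=\lfloor b'/2^h\rfloor+1$. There are at most $J$ such scales, so these clusters use at most $2b<w$ nodes and at most $b$ Byzantines. The other nodes are singletons.

Let $W_t=\sum_{\mathcal C}|\mathcal C|^{-1}\sum_{i\in\mathcal C}(1-\lambda_{i,t})$. The FC's view is independent of the normal members, so $\mathbb E[\sum_tW_t]=\mathbb E[W]\le\bar W$.

For a given $t$, take the least $h\ge0$ with $2^h\ge2W_t$. Then $2^h\le4W_t+1$. If $2^h\le b'$, the $2^h$ clusters of this scale retain total weight at least $\sigma_h(2^h-W_t)\ge b'/2$. Cauchy–Schwarz gives $N_t\le4\cdot2^hw^2/(b')^2$. If $2^h>b'$, the same bound follows from $N_t\le w$ and $b'\le w$. In both cases,
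$$N_t\le4(4W_t+1)J^2/\alpha^2.$$
By Lemma 5.3, $\mathbb E[\sum_t(1+N_t)]\ge K\nu^2/512$ for large $D$. The claim follows from (15). □

Taking $\bar W=kT$ recovers the term $\alpha^2/(k+1)$ of Theorem 5.1, up to $\log^2w$, for filters that withhold on average $k$ units of weight per iteration from the normal nodes.

## 6. CONCLUSION

We determined the dimension-independent complexity of filter-and-average methods as a function of the number $k$ of normal nodes that may be removed. For small $\epsilon$, the best speedup over one node is of order $\min\{w,(k+1)/\alpha^2\}$. The rate stated in [1] is the endpoint $k=0$ of this trade-off. The obstacle is that Byzantines can imitate particular normal nodes, and it disappears when the senders are hidden from them. Our lower bounds use large dimensions and do not cover coordinate-wise aggregation rules. The trade-off in fixed dimension and under heavy-tailed noise is left open.

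## 7. REFERENCES

[1] S. Bulusu, P. Khanduri, P. Sharma, and P. K. Varshney, "On distributed stochastic gradient descent for nonconvex functions in the presence of Byzantines," in *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2020.

[2] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *Advances in Neural Information Processing Systems*, 2018.

[3] Z. Allen-Zhu, F. Ebrahimian, J. Li, and D. Alistarh, "Byzantine-resilient non-convex stochastic gradient descent," in *International Conference on Learning Representations*, 2021.

[4] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *International Conference on Machine Learning*, 2018.

[5] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *International Conference on Machine Learning*, 2021.

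[6] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," *arXiv:2503.16337*, 2025.

[7] S. Zhang, C. Qian, X. Liu, and C. Zou, "Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach," *arXiv:2604.10013*, 2026.

[8] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *IEEE Symposium on Foundations of Computer Science*, 2016.

[9] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," *arXiv:2310.15932*, 2023.

[10] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *International Conference on Learning Representations*, 2022.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

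[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[13] J. Jin, "A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise," preprint, 2026 (cited from memory).

[14] G. Baruch, M. Baruch, and Y. Goldberg, "A little is enough: Circumventing defenses for distributed learning," in *Advances in Neural Information Processing Systems*, 2019.

[15] C. Xie, O. Koyejo, and I. Gupta, "Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation," in *Uncertainty in Artificial Intelligence*, 2019.

[16] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *The Annals of Probability*, vol. 22, no. 4, pp. 1679–1706, 1994.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

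[18] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *The Annals of Statistics*, vol. 46, no. 5, 2018.
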